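# A Short Proof of Sublinear Convergence for Conditional Gradient Estimation of Mixing Distributions

Claude

*Autonomous unpublished manuscript*

The conditional gradient algorithm fits a mixture of logit models by adding one customer type at a time. Jagabathula, Subramanian and Venkataraman (2020) proved that its error after $k$ iterations is $O(1/k)$ under the squared and negative log-likelihood losses. The second loss is the difficult one, because its curvature is unbounded. We give a short, self-contained proof of their theorem. For the log-likelihood, we obtain the progress of an iteration directly from the optimality condition of the *new* iterate. This takes two lines of inequalities and needs no step size, Hessian bound, self-concordance or burn-in period. The resulting guarantee holds from the first iteration and has smaller constants than the original.

*Key words:* nonparametric estimation, mixture of logit, Frank-Wolfe algorithm, convergence rate

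## 1. Introduction

Mixtures of logit models describe the demand of a population whose tastes vary. When little is known about the distribution of tastes, it is natural to search over all distributions for the one that best explains the sales data. Jagabathula, Subramanian and Venkataraman (2020), hereafter JSV, carry out this search with the fully corrective conditional gradient (CG) algorithm. Their main theorem (JSV, Theorem 1) bounds the optimality gap after $k$ iterations.

The obstacle to such a bound is the logarithm in the likelihood. The usual analysis picks a trial point between the current iterate and the new customer type, and bounds the loss there from above. The new type may give probability zero to an observed purchase, so the loss can be infinite at the end of this segment. One must therefore design a step size, check that it stays where the upper bound is valid, and treat the early iterations separately.

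We avoid the trial point. The algorithm has already minimized the loss over a set that contains both the old iterate and the new type. Its output therefore satisfies a first-order inequality in each of these two directions, and the two inequalities together force a sufficient decrease in the loss.

**Summary of key results.**

1. *A simpler proof.* We prove all of JSV's Theorem 1, including the case of zero sales counts. The only tools are elementary convexity, a scalar bound on the logarithm, and the log-sum inequality.
2. *Stronger bounds.* For the log-likelihood, JSV obtain $4/(\xi_{\min}^2(k+\kappa))$ for large $k$, where $\xi_{\min}\in(0,1]$ depends on the data and the initialization. Our proof gives $2/(\xi_{\min}^2k)$ for all $k\ge1$. A few more lines improve this to $2/(\xi_{\min}k)$.

## 2. Relevant literature

Two lines of work bear on the proof.

**Nonparametric maximum likelihood estimation.** Lindsay (1983) treats mixture estimation as a convex program over likelihood vectors and characterizes its solution by a gradient inequality. The same inequality characterizes log-optimal portfolios (Cover and Thomas 2006, Chapter 16). We apply it to the restricted problem solved in each iteration. For mixtures of regressions, Jiang and Guntuboyina (2021, Theorem 2) bound the error of the CG algorithm by curvature quantities along its path, whose growth must be controlled separately. Li et al. (2026) prove an $O(1/k)$ rate for a different, particle-based method on a bounded parameter set.

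**Conditional gradient algorithms.** The $O(1/k)$ analysis under bounded curvature goes back to Frank and Wolfe (1956); see Jaggi (2013). Our treatment of the squared loss, and of the final recursion, is this classical argument.

The closest work is JSV's own proof, which adapts Guélat and Marcotte (1986). It bounds the iterates away from zero by solving a family of auxiliary programs through their KKT conditions. It then uses a Taylor expansion on a truncated domain, verifies that a chosen step stays in that domain, and passes to a limit to show that the step is eventually uncapped. The lower bound $\xi_{\min}$, and the idea of deriving it from monotonicity of the loss, are theirs. We rederive that bound from the log-sum inequality and replace the rest.

Later analyses handle logarithmic objectives through self-concordance. Dvurechensky et al. (2020) and Zhao and Freund (2023) optimize a local upper model over the step size, and their complexity bounds have two phases. The simplest such analysis that we know, by Carderera et al. (2021, Theorem 2.4), uses the step $2/(k+2)$. It still needs the self-concordant upper model, a Hessian bound on a level set, a burn-in period and an induction with two cases. These results cover more general objectives than ours, but they are not stated in terms of $\xi_{\min}$.

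Our argument is closer in spirit to the analysis of totally corrective boosting by Warmuth et al. (2006). From there we borrow the idea of measuring progress by the relative entropy between consecutive weightings of the data, and bounding it by an inequality of Pinsker type. We have not seen this idea used to prove the present theorem.

## 3. Problem Setup and Formulation

We use JSV's notation. In period $t\in\{1,\dots,T\}$, a finite set $S_t$ of products is offered, and product $j\in S_t$, with features $\mathbf z_{jt}\in\mathbb R^D$, is sold $N_{jt}\ge0$ times. Put $N_t=\sum_{j\in S_t}N_{jt}$, assumed positive, and $N=\sum_tN_t$. The sales fractions $y_{jt}=N_{jt}/N_t$ form a probability vector $\mathbf y_t$. We call a pair $(j,t)$ *observed* if $N_{jt}>0$.

A taste vector $\boldsymbol\omega\in\mathbb R^D$ gives the choice probabilities
$$f_{jt}(\boldsymbol\omega)=\frac{\exp(\boldsymbol\omega^\top\mathbf z_{jt})}{\sum_{\ell\in S_t}\exp(\boldsymbol\omega^\top\mathbf z_{\ell t})}.$$
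Let $\overline{\mathcal P}$ be the closure of $\{\mathbf f(\boldsymbol\omega):\boldsymbol\omega\in\mathbb R^D\}$, and let $\mathcal D=\operatorname{conv}(\overline{\mathcal P})$. Both sets are compact. For each $\mathbf g\in\mathcal D$, the block $\mathbf g_t=(g_{jt})_{j\in S_t}$ is a probability vector.

The estimation problem is to minimize over $\mathcal D$ one of the convex losses
$$\mathsf{SQ}(\mathbf g)=\frac1{2N}\sum_tN_t\sum_{j\in S_t}(g_{jt}-y_{jt})^2,\qquad \mathsf{NLL}(\mathbf g)=-\frac1N\sum_{(j,t)\text{ observed}}N_{jt}\log g_{jt}.$$
Both are lower semicontinuous, so a minimizer $\mathbf g^*$ exists. The loss $\mathsf{NLL}$ is finite exactly when all observed coordinates are positive, and it is differentiable at every such point.

## 4. Conditional gradient algorithm

**Algorithm 1 (JSV).** Start from $\mathbf g^{(0)}\in\overline{\mathcal P}$ with finite loss. For $k=1,2,\dots$, perform two steps.

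- *Support finding.* Choose $\mathbf f^{(k)}$ to minimize $\langle\nabla\mathsf{loss}(\mathbf g^{(k-1)}),\mathbf v\rangle$ over $\mathbf v\in\overline{\mathcal P}$.
- *Proportions update.* Choose $\mathbf g^{(k)}$ to minimize $\mathsf{loss}$ over $\operatorname{conv}\{\mathbf g^{(0)},\mathbf f^{(1)},\dots,\mathbf f^{(k)}\}$.

As in JSV's theorem, both steps are solved exactly. We need only one property of the update:

**(U)** The iterate $\mathbf g^{(k)}$ minimizes the loss over a convex subset of $\mathcal D$ that contains $\mathbf g^{(k-1)}$ and $\mathbf f^{(k)}$.

In particular, the loss never increases, so it is finite and differentiable at every iterate.

## 5. Theoretical analysis of the convergence rate

Let $H(\mathbf y_t)=-\sum_jy_{jt}\log y_{jt}$ and
$$D_{KL}(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},$$
where terms with a zero coefficient vanish. Let $y_{t,\min}$ be the smallest positive entry of $\mathbf y_t$, and let $y_{\min}=\min_ty_{t,\min}$.

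**Theorem 1 (Sublinear convergence).** *There is a smallest $\xi\in(0,y_{\min}]$ satisfying*
$$\min_tN_t\,D_{KL}(y_{t,\min}\|\xi)\ \le\ B:=N\cdot\mathsf{NLL}(\mathbf g^{(0)})-\sum_tN_tH(\mathbf y_t)\tag{1}$$
*whenever $\mathsf{NLL}(\mathbf g^{(0)})$ is finite. Call it $\xi_{\min}$. For all $k\ge1$, Algorithm 1, run with the respective loss, satisfies*
$$\mathsf{SQ}(\mathbf g^{(k)})-\mathsf{SQ}(\mathbf g^*)\le\frac4{k+4},\qquad \mathsf{NLL}(\mathbf g^{(k)})-\mathsf{NLL}(\mathbf g^*)\le\frac2{\xi_{\min}^2\,k}.$$

JSV's Theorem 1 has the same hypotheses and the same $\xi_{\min}$. Its bounds are $4/(k+2)$ for $k\ge1$, and $4/(\xi_{\min}^2(k+\kappa))$ for some constant $\kappa$ and all $k$ from some index $\bar K$ on. It therefore follows from the statement above, with $\kappa=0$ and $\bar K=1$.

Appendix A.1 contains the full proof. The idea for the log-likelihood is as follows. If the gap is large, the new type $\mathbf f^{(k)}$ has an average likelihood ratio well above one against the old iterate. Against the new iterate, this average is at most one, by optimality. So some fitted probabilities must have risen appreciably, and strict concavity of the logarithm converts that rise into a decrease of the loss. The argument bounds the curvature of $-\log$ only from *below*, which is why the singularity causes no difficulty.

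The same inequalities also improve the dependence on $\xi_{\min}$, as we show in Appendix A.2.

**Proposition 1.** *For all $k\ge1$, we have $\mathsf{NLL}(\mathbf g^{(k)})-\mathsf{NLL}(\mathbf g^*)\le 2/(\xi_{\min}\,k)$.*

**Remark.** Exact line search also satisfies (U), so both results hold for that variant. The proofs allow any starting point in $\mathcal D$ with finite loss, such as the two-class mixture used in JSV's case studies.

## 6. Conclusions

The sublinear rate of the CG estimator follows from the optimality condition of its proportions update, with no upper model of the log-likelihood. The proof is shorter than the original and gives a stronger bound, valid from the first iteration. It does rely on exact minimization in the update, as JSV's theorem assumes. For prescribed step sizes, the self-concordant analyses of Section 2 remain the appropriate tools.

## References

Carderera A, Besançon M, Pokutta S (2021) Simple steps are all you need: Frank-Wolfe and generalized self-concordant functions. *Advances in Neural Information Processing Systems 34*. arXiv:2105.13913.

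Cover TM, Thomas JA (2006) *Elements of Information Theory* (Wiley), second edition.

Dvurechensky P, Ostroukhov P, Safin K, Shtern S, Staudigl M (2020) Self-concordant analysis of Frank-Wolfe algorithms. *Proceedings of the 37th International Conference on Machine Learning*. arXiv:2002.04320.

Frank M, Wolfe P (1956) An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3(1-2):95–110.

Guélat J, Marcotte P (1986) Some comments on Wolfe's 'away step'. *Mathematical Programming* 35(1):110–119.

Jagabathula S, Subramanian L, Venkataraman A (2020) A conditional gradient approach for nonparametric estimation of mixing distributions. *Management Science* 66(8):3635–3656.

Jaggi M (2013) Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *Proceedings of the 30th International Conference on Machine Learning*, 427–435.

Jiang H, Guntuboyina A (2021) A nonparametric maximum likelihood approach to mixture of regression. Preprint, arXiv:2108.09816.

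Li M, Zhang P, Bing X (2026) Nonparametric maximum likelihood estimation for mixtures of logistic regressions. Preprint, arXiv:2611.14445.

Lindsay BG (1983) The geometry of mixture likelihoods: A general theory. *The Annals of Statistics* 11(1):86–94.

Warmuth MK, Liao J, Rätsch G (2006) Totally corrective boosting algorithms that maximize the margin. *Proceedings of the 23rd International Conference on Machine Learning*.

Zhao R, Freund RM (2023) Analysis of the Frank-Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. *Mathematical Programming* 199:123–163. arXiv:2010.08999.

## Appendix A: Proofs of theoretical results

### A.1. Proof of Theorem 1: Sublinear convergence

Let $h_k=\mathsf{loss}(\mathbf g^{(k)})-\mathsf{loss}(\mathbf g^*)$. Fix $k\ge1$ and abbreviate
$$\mathbf g=\mathbf g^{(k-1)},\qquad \mathbf f=\mathbf f^{(k)},\qquad \mathbf g'=\mathbf g^{(k)},\qquad h=h_{k-1},\qquad h'=h_k.$$
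A linear function has the same minimum over $\overline{\mathcal P}$ as over its convex hull. Convexity of the loss and the choice of $\mathbf f$ therefore give
$$h\le\langle\nabla\mathsf{loss}(\mathbf g),\mathbf g-\mathbf g^*\rangle\le\langle\nabla\mathsf{loss}(\mathbf g),\mathbf g-\mathbf f\rangle.\tag{2}$$

For each loss, we will find a constant $c>0$, independent of $k$, such that $h-h'\ge ch^2$. If $h'>0$, this implies $1/h'-1/h=(h-h')/(hh')\ge c$, because $h'\le h$. Summing over the iterations gives
$$h_k=0\quad\text{or}\quad \frac1{h_k}\ge\frac1{h_0}+ck.\tag{3}$$

#### A.1.1. Squared loss

Any two probability vectors satisfy $\sum_j(p_j-q_j)^2\le\sum_j(p_j^2+q_j^2)\le2$. Hence $0\le\mathsf{SQ}\le1$ on $\mathcal D$, and every gap is at most one. For $\gamma\in[0,1]$, use (U), expand the square and apply (2):
$$h'-h\le\mathsf{SQ}(\mathbf g+\gamma(\mathbf f-\mathbf g))-\mathsf{SQ}(\mathbf g)\le-\gamma h+\frac{\gamma^2}{2N}\sum_tN_t\|\mathbf f_t-\mathbf g_t\|_2^2\le-\gamma h+\gamma^2.$$
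The choice $\gamma=h/2$ gives $c=1/4$. Since $h_0\le1$, (3) yields $h_k\le4/(k+4)$.

#### A.1.2. Negative log-likelihood loss

Step 1 derives the rate from the bound $g_{jt}\ge\xi_{\min}$ on observed pairs. Step 2, which does not use Step 1, shows that $\xi_{\min}$ exists and proves that bound.

**Step 1: convergence rate.** Write
$$\mathbb E[u]=\frac1N\sum_{(j,t)\text{ observed}}N_{jt}u_{jt}$$
for the average over all sales, with operations on vectors taken coordinatewise. Then $\mathsf{NLL}(\mathbf g)=-\mathbb E[\log g]$, and (2) reads $h\le\mathbb E[f/g]-1$.

By (U), the derivative of $\mathsf{NLL}$ at $\mathbf g'$ is nonnegative in the directions $\mathbf f-\mathbf g'$ and $\mathbf g-\mathbf g'$. That is,
$$\mathbb E[f/g']\le1\qquad\text{and}\qquad\mathbb E[g/g']\le1.\tag{4}$$
On observed pairs, put $x=1-g/g'<1$ and $x_+=\max(x,0)$. The first inequality in (4), together with $0\le f/g\le1/\xi_{\min}$, gives
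$$h\ \le\ \mathbb E\Big[\frac fg\Big]-1\ \le\ \mathbb E\Big[\frac fg-\frac f{g'}\Big]\ =\ \mathbb E\Big[\frac fg\,x\Big]\ \le\ \frac{\mathbb E[x_+]}{\xi_{\min}}.\tag{5}$$

The second inequality in (4) says that $\mathbb E[x]\ge0$. Also, $-\log(1-x)\ge x+x_+^2/2$ for all $x<1$: use $\log u\le u-1$ if $x\le0$, and the power series if $x>0$. Therefore
$$h-h'\ =\ \mathbb E[-\log(1-x)]\ \ge\ \tfrac12\,\mathbb E[x_+^2]\ \ge\ \tfrac12\big(\mathbb E[x_+]\big)^2\ \ge\ \tfrac12\,\xi_{\min}^2h^2.\tag{6}$$
So (3) holds with $c=\xi_{\min}^2/2$, and $h_k\le2/(\xi_{\min}^2k)$.

**Step 2: lower bound for the iterates.** The log-sum inequality (Cover and Thomas 2006, Theorem 2.7.1) states that $\sum_ia_i\log(a_i/b_i)\ge a\log(a/b)$ for nonnegative numbers $a_i,b_i$ with sums $a,b$. For an iterate $\mathbf g$, put
$$K_t=\sum_{\ell\in S_t}y_{\ell t}\log\frac{y_{\ell t}}{g_{\ell t}}.$$
Applied to all terms, the inequality gives $K_t\ge0$. Applied to the terms $\ell\ne j$, it gives $K_t\ge D_{KL}(y_{jt}\|g_{jt})$. Since the loss never increases, every observed pair satisfies
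$$N_t\,D_{KL}(y_{jt}\|g_{jt})\ \le\ \sum_sN_sK_s\ =\ N\cdot\mathsf{NLL}(\mathbf g)-\sum_sN_sH(\mathbf y_s)\ \le\ B.\tag{7}$$
In particular, $B\ge0$.

The left side of (1) is continuous on $(0,y_{\min}]$, vanishes at $y_{\min}$, and tends to infinity as $\xi\downarrow0$. The solutions of (1) thus form a nonempty compact set, so $\xi_{\min}$ exists.

Suppose that $g_{jt}<\xi_{\min}$ for an observed pair. Then $0<g_{jt}<y_{\min}\le y_{t,\min}\le y_{jt}$. For $0<q<1$, the function $p\mapsto D_{KL}(p\|q)$ is convex with its minimum at $q$, so it is nondecreasing on $[q,1]$. Hence (7) gives $N_tD_{KL}(y_{t,\min}\|g_{jt})\le B$. Thus $g_{jt}$ is a solution of (1) smaller than $\xi_{\min}$, a contradiction. $\square$

### A.2. Proof of Proposition 1

Keep the notation of Step 1, and let $\rho=\mathbb E[f/g]$. The choice of $\mathbf f$ and Jensen's inequality give
$$\rho\ge\mathbb E[g^*/g]\ge\exp\mathbb E[\log(g^*/g)]=e^h\ge1.$$
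By (5), $0\le\rho-1\le\mathbb E[(f/g)\,x_+]$. Apply the Cauchy-Schwarz inequality, then $f/g\le1/\xi_{\min}$ and the first inequality in (6):
$$(\rho-1)^2\le\mathbb E[(f/g)^2]\;\mathbb E[x_+^2]\le\frac{\rho}{\xi_{\min}}\cdot2(h-h').$$
Since $\rho+1/\rho$ is increasing for $\rho\ge1$,
$$\frac{2(h-h')}{\xi_{\min}}\ge\rho+\frac1\rho-2\ge e^h+e^{-h}-2\ge h^2.$$
So (3) holds with $c=\xi_{\min}/2$, which proves the claim. $\square$
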